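# Spectral Rotation Averaging on Lattices: A Quartic Error Law and a Localization Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral method for rotation averaging rounds the three lowest eigenvectors of the connection Laplacian. It is statistically optimal on dense random graphs and solves the least-squares problem exactly on cycles. We show that on low-dimensional lattices it can be polynomially worse than least squares.

We consider periodic lattices of side $N$ and dimension $D$, with a fixed finite-range edge pattern other than the cycle, under independent isotropic Gaussian noise of angle $\sigma\le1$. Put $s=\sigma\sqrt N$ for $D=1$, $s=\sigma$ otherwise, and $\sigma_c=N^{-\max(4-D,0)/4}$. Up to powers of $\log N$, the worst-node error is at most $s$ for least squares and at most $s+\min(1,\sigma/\sigma_c)^4$ for the spectral method. For $D\le3$, the quartic term is also a lower bound whenever it dominates, however the three eigenvectors are recombined before rounding. In these dimensions, if $\sigma\to0$ and $\sigma/\sigma_c\to\infty$, the eigenspace becomes orthogonal to the ground truth.

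## 1. Introduction

Rotation averaging asks for one rotation $R_x\in\mathrm{SO}(3)$ at each node of a graph, given a noisy measurement $\widetilde R_e$ of $R_xR_y^\top$ on each edge $e=(x,y)$. The least-squares estimate solves

$$\underset{R\in \mathrm{SO}(3)^n}{\text{minimize}}\quad\sum_{e=(x,y)}\big\|\widetilde R_e-R_xR_y^\top\big\|_F^2 .\tag{1}$$

The usual substitute for (1), and a common way to initialize its solvers, is to compute the three lowest eigenvectors of the connection Laplacian and project each $3\times3$ block to $\mathrm{SO}(3)$.

This spectral estimate is the first iterate of the primal-dual method of Moreira, Marques and Costeira [1]. Those authors note that its range of validity is unclear, and their paper contains two pieces of favorable evidence. On a cycle, their closed form shows that the lowest eigenspace is spanned by the global optimum, unless the cycle error has angle $\pi$. On simulated graphs with 50 nodes, they find that this eigenspace stays close to the ground truth even when connectivity is poor.

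We determine the range of validity on large lattices, the basic models for trajectories, surfaces and volumes with local measurements.

**Contribution.** The model is the one in the abstract, specified in Section 3. Write $q=\min(1,\sigma/\sigma_c)^4$. Error bounds hold with high probability and up to powers of $\log N$.

Firstly, the worst-node error of the spectral estimate is at most $s+q$ (Theorem 6). For $D\le3$ it is at least $q$ whenever $q$ dominates $s$ (Theorem 8). The lower bound holds even if an oracle chooses the linear combinations of the three eigenvectors. Below $\sigma_c$ it holds for the mean error too. Least squares has error at most $s$ (Proposition 11).

Secondly, for $D\le3$ and vanishing noise, the cosine studied in [1] passes from $1$ to $0$ at $\sigma_c$ (Theorems 6 and 10).

The resulting noise levels are as follows, up to logarithms.

| $D$ | Spectral estimate falls behind at | Threshold $\sigma_c$ | Least squares is accurate up to |
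|---|---|---|---|
| 1 (not the cycle) | $N^{-5/6}$ | $N^{-3/4}$ | $N^{-1/2}$ |
| 2 | $N^{-2/3}$ | $N^{-1/2}$ | $1$ |
| 3 | $N^{-1/3}$ | $N^{-1/4}$ | $1$ |

For example, take the cubic lattice with $\sigma=N^{-1/4}$. Least squares recovers every rotation to within $N^{-1/4+o(1)}$, whereas the spectral estimate misses some rotation by at least $(\log N)^{-C}$. For $D\ge4$, both estimates have error at most $\sigma$ up to logarithms.

The exponents have a simple interpretation. The connection Laplacian differs from the optimal dual certificate by a block-diagonal potential built from squared residuals. Averaged over a box of side $r$, this potential fluctuates by $\sigma^2r^{-D/2}$, and it competes with a spectral gap of order $r^{-2}$. Its first-order effect on the eigenvectors is a symmetric matrix at each node, which rounding removes. These matrices do not commute, so a rotation survives at second order.

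## 2. Related work

The eigenvector method is due to Singer [3] and was applied to camera rotations in [4]. Ling [5] proved near-optimal blockwise bounds on the complete graph. Zhang [6] proved exact minimax optimality on sufficiently dense Erdős–Rényi graphs with Gaussian noise. Exactness on cycles follows from [1] and is made explicit in [2].

For general graphs, Bandeira, Singer and Spielman [7] and Doherty, Rosen and Leonard [8] give guarantees in terms of the Fiedler value. The error bound of [8] is the noise norm divided by this value, so on our graphs it requires $\sigma\lesssim N^{-2}$. The duality guarantees of [11, 12] also depend on the Fiedler value. Abbe et al. [9] showed, by a different method, that weak recovery on grids with $D\ge3$ is possible at small constant noise. The quantity $s$ is the Cramér–Rao scale of [10], up to a logarithm.

Localization is known to harm spectral methods on sparse random graphs, where degrees fluctuate [13]. Our graphs are regular, so degree normalization changes nothing. Band-edge localization for random magnetic fields of fixed strength is studied in [14]. The scaling above is that of a white-noise potential [15], and the corresponding energy window for the scalar three-dimensional Anderson model is treated in [16]. We know of no earlier result that identifies the threshold $\sigma_c$ for synchronization or the quartic error after rounding.

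Our proofs borrow several ideas. The change of frame in Section 4 uses a matrix version of the landscape function [17]. Controlling such an object by concentration and symmetry, without a perturbation series, follows [18, 19]. Writing a divergence-free drift through a stream matrix is classical [20]. Lemma 9 uses the rescaling method of [21].

## 3. Problem statement

Fix $D\ge1$ and $k\ge2$ nonzero vectors $v_1,\dots,v_k\in\mathbb Z^D$ that include the standard basis. The nodes are $\mathbb Z_N^D$, so $n=N^D$. There is an edge $(x,x+v_i)$ for every $x$ and $i$. In a formula about an edge $e$, its tail is $x$ and its head is $y$.

This covers square and cubic grids. It also covers a closed trajectory in which each frame is matched to the next two. The excluded case $k=1$ is the cycle.

The ground truth $\underline R$ is arbitrary, and

$$\widetilde R_e=\underline R_xA_e\underline R_y^\top,\qquad A_e=\exp(\sigma\hat g_e),\qquad 0<\sigma\le1 .$$

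The $g_e$ are independent standard Gaussian vectors in $\mathbb R^3$, and $\hat g$ is the cross-product matrix. Conjugating by $\mathrm{blockdiag}(\underline R_x)$, we may assume $\underline R_x=I$. The connection Laplacian $H$ is then defined by

$$\langle\psi,H\psi\rangle=\sum_e|A_e\psi_y-\psi_x|^2 .$$

It is the matrix $\Lambda^0-\widetilde R$ of [1].

**The spectral estimate.** Let $\lambda_1\le\lambda_2\le\lambda_3$ be the lowest eigenvalues of $H$. Let $\Psi\in\mathbb R^{3n\times3}$ contain corresponding eigenvectors, with $\Psi^\top\Psi=nI$. For a nonzero $3\times3$ matrix $B$, let $R^B_x$ be any rotation nearest to $\Psi_xB$.

There are two *standard choices*. One is $B=\pm I$, with the sign making most block determinants positive. The other is the anchoring $B=\Psi_0^{-1}$ used in [1].

Writing $|\cdot|$ for the Euclidean or Frobenius norm, define

$$\mathrm{err}_\infty(R)=\min_{Q\in \mathrm{SO}(3)}\max_x|R_x-\underline R_xQ|,\qquad \cos^2=\frac{|\underline R^\top\Psi|^2}{3n^2}.$$

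The mean error $\mathrm{err}_1$ is defined by replacing the maximum with the average over nodes.

**Notation.** Throughout, $N$ is large and $\ell=\log N$. Constants depend only on $D$ and the $v_i$. The symbols $\lesssim$ and $O$ hide a constant, and $\tilde O$ hides a factor $\ell^C$. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-Ce^{-c\ell^2}$.

Operators act on matrix fields column by column, and fields are multiplied pointwise. The constant field $I$ is $\mathbf 1$. A bar denotes the average over nodes. We write $X^\circ=X-\frac13(\operatorname{tr}X)I$. Norms $\|\cdot\|_p$ use counting measure.

Let $\partial_i\varphi(x)=\varphi(x+v_i)-\varphi(x)$, $\nabla=(\partial_1,\dots,\partial_k)$ and $L=\nabla^*\nabla$. An edge field $J$ is identified with $k$ node fields $J_i$. For a real *scale* $r\in[1,N]$, put

$$\mathcal D\varphi=(\nabla\varphi,\varphi/r),\qquad G=(L+r^{-2})^{-1}=(\mathcal D^*\mathcal D)^{-1},\qquad P=r^{-2}G .$$

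Let $\nu=\max(4-D,0)$. Let $w_r=\sqrt r$ if $D=1$, and $w_r=1$ otherwise. Define

$$s_r=\sigma w_r,\qquad \tau_r=\sigma^2r^{\nu/2},\qquad \gamma_r=s_r+\tau_r,\qquad \delta_r=s_r+\tau_r^2 .$$

Thus $s=s_N$ and $q=\min(1,\tau_N^2)$. For a convolution operator, $\|\cdot\|_p$ is the norm of its kernel. The following standard bounds are proved in the appendix.

**Lemma 1.**

1. $P$ is convolution with a probability kernel, $\|\mathcal DG\|_1\lesssim r$, and $\|\mathcal DG\mathcal D^*\|_1\lesssim\ell$. Also, $\mathcal DG\mathcal D^*$ is an orthogonal projection.
2. $\|\mathcal DG\|_2=\tilde O(w_r)$, $\|\mathcal DG\|_{4/3}=\tilde O(r^{\nu/4})$ and $\|G\|_2=\tilde O(r^{\nu/2})$. For $D\le3$, $\|G\|_2\gtrsim r^{\nu/2}$.
3. If $r=N$ and $\bar\xi=0$, then $\|P\xi\|_\infty\le(1-c)\|\xi\|_\infty$.
4. If $E$ is real and $H-E\succeq r^{-2}/2$, the kernel of $r^{-2}(H-E)^{-1}$ is $O(e^{-c|x-y|/r})$. The same bound holds for $P$.

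## 4. The resolvent near the bottom of the spectrum

We show that, at scales where $\gamma_r$ is small, a shifted resolvent of $H$ is close to $P$. We also identify the leading correction.

### 4.1 Change of frame

For a matrix field $U$, define the edge fields

$$\Gamma_e=A_eU_y-U_x,\qquad W_e=U_x^\top A_eU_y,\qquad J_e=W_e-W_e^\top=U_x^\top\Gamma_e-\Gamma_e^\top U_x .$$

Suppose $S$ differs from $H$ by a block-diagonal matrix. Expanding edge by edge gives, for vector fields $\eta,\varphi$,

$$\langle U\eta,S(U\varphi)\rangle=\sum_e\nabla\eta_e^\top W_e^\top\nabla\varphi_e-\sum_e\eta_x^\top J_e\nabla\varphi_e+\sum_x\eta_x^\top U_x^\top(SU)_x\varphi_x .\tag{2}$$

The same expansion gives

$$\nabla^*J=2\operatorname{skew}(U^\top HU).\tag{3}$$

The next lemma handles the middle term of (2).

**Lemma 2.** *Let $J$ be a scalar edge field with $\|\mathcal DGJ_i\|_\infty\lesssim\mu$ for every $i$ and $\|\nabla^*J\|_\infty\lesssim\mu r^{-2}$. Then*

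$$\sum_e\eta_xJ_e\nabla\varphi_e=\langle\mathcal D\eta,K\mathcal D\varphi\rangle,$$

*where $K$ has bounded range and entries $O(\mu)$.*

*Proof.* Put $b_{ji}=\partial_jGJ_i-\partial_iGJ_j$. Since convolutions commute,

$$J_i=\sum_j\partial_j^*b_{ji}+\big(\partial_iG\nabla^*J+r^{-2}GJ_i\big).$$

The bracket is $O(\mu/r)$, so its contribution has the required form. For the other term, sum by parts and use

$$\partial_j(\eta\,\partial_i\varphi)(x)=\partial_j\eta(x)\,\partial_i\varphi(x+v_j)+\eta(x)\,\partial_j\partial_i\varphi(x).$$

The last term cancels in the sum over $i,j$, because $b_{ji}=-b_{ij}$. The first has coefficients $b_{ji}=O(\mu)$. ∎

**Variations.** Suppose $U$ is invertible and depends smoothly on $g$. A dot denotes differentiation in a direction $\zeta$ with $\|\zeta\|_2=1$. Write $\dot U=U\varphi$. From $A_eU_y\eta_y-U_x\eta_x=\Gamma_e\eta_y+U_x\nabla\eta_e$ we get

$$U^\top\dot HU=\nabla^*a+f,\qquad a_e=U_x^\top\dot A_eU_y,\qquad f_y=2\sum_{e\to y}\operatorname{sym}(U_y^\top\dot A_e^\top\Gamma_e).\tag{4}$$

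Here $e\to y$ runs over edges with head $y$. Note that $f$ is symmetric.

Let $[\![F]\!]=\big\||\mathcal DG|*|F|\big\|_\infty$. If $U$ and $\mathcal DGJ$ are bounded by a constant, then

$$\|\mathcal DG\dot J\|_\infty\lesssim[\![a]\!]+[\![\nabla\varphi]\!]+\ell\|\varphi\|_\infty .\tag{5}$$

Indeed,

$$\dot J=a-a^\top+W\nabla\varphi-(W\nabla\varphi)^\top+\varphi_x^\top J+J\varphi_x,$$

and only the last two terms need comment. With $Y=\mathcal DGJ_i$, we have $J_i=\mathcal D^*Y$. By the product rule, $J_i\varphi$ differs from $\mathcal D^*(Y\varphi)$ by a bounded number of terms $Y\nabla\varphi$. Now apply Lemma 1(1). The term $\varphi^\top J_i$ is treated in the same way.

### 4.2 A concentration principle

Let $\mathcal C=\{g:\max_e|g_e|\le\ell\}$. Call a law on $\mathcal C$ *invariant* if it is preserved by lattice translations and by the maps $(g_e)\mapsto(Qg_e)$, $Q\in\mathrm{SO}(3)$. Let $\chi(t)=\min(1,2-2t)$.

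**Lemma 3.** *Let $Y_j$ be $O(n)$ smooth $3\times3$ matrix functions on an open set $\mathcal O\ni0$. Put $M=\max_j|Y_j|$ and $\mathcal G=\{g\in\mathcal O\cap\mathcal C:M\le1\}$. Assume that:*

1. *$M(0)=0$ and $\mathcal G$ is closed;*
2. *each $Y_j$ has derivative of norm at most $\ell^{-2}$ on $\mathcal G$;*
3. *each $1_{\mathcal G}\chi(M)Y_j$ has mean zero under every invariant law.*

*Then w.o.p. $tg\in\mathcal G$ for all $t\in[0,1]$.*

*Proof.* Let $\widetilde M$ equal $M$ on $\mathcal G$ and $1$ on $\mathcal C\setminus\mathcal G$. We have $M=1$ on the boundary of $\mathcal G$ relative to the convex set $\mathcal C$. Therefore $\widetilde M$ and the functions $F_j=1_{\mathcal G}\chi(M)Y_j$ are $3\ell^{-2}$-Lipschitz on $\mathcal C$.

The nearest-point projection $\pi$ onto $\mathcal C$ is 1-Lipschitz, and $\pi(g)=g$ w.o.p. The law of $t\pi(g)$ is invariant. Gaussian concentration and a union bound give, w.o.p., $|F_j(tg)|\le1/4$ for all $j$ and all $t\in\{0,1/n,\dots,1\}$.

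Suppose $\widetilde M(tg)\le1/4$ at one grid point. Since $\|g\|_2\lesssim\ell\sqrt n$, we have $\widetilde M\le1/2$ up to the next grid point. There $\chi(M)=1$, so again $\widetilde M\le1/4$. Induction from $t=0$ finishes the proof. ∎

### 4.3 The expansion

At scale $r$, define

$$h=(I-\nabla G\nabla^*)g,\qquad V_y=\sum_{e\to y}\hat h_e^\top\hat h_e,\qquad u=-\sigma^2G\big(V-\tfrac13(\operatorname{tr}\bar V)\mathbf 1\big).\tag{6}$$

Each $u_x$ is symmetric. For a box $\mathcal B$, let $\lambda(\mathcal B)$ be the lowest eigenvalue of the principal submatrix of $H$ on $\mathcal B$.

**Proposition 4.** *There is a constant $\kappa$ with the following property. Call $r$ admissible if $\ell^{\kappa+3}\gamma_r\le1$. For admissible $r$, w.o.p. there is a real $E$ with $H-E\succeq r^{-2}/2$ such that $Z=r^{-2}(H-E)^{-1}$ and $T=Z-P$ satisfy*

$$\|T\|_{\infty\to\infty}\le\ell^\kappa\gamma_r,\qquad\|T\mathbf 1-u\|_\infty\le\ell^\kappa\delta_r .\tag{7}$$

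*Every cubic box $\mathcal B$ of side between $r$ and $N$ satisfies*

$$\lambda(\mathcal B)=\frac{2\sigma^2}{3n}\langle g,h\rangle+O\big(r^{-2}+\ell^\kappa\sigma^2\gamma_r\big).\tag{8}$$

*On the same event, these statements hold with $tg$ in place of $g$, for every $t\in[0,1]$.*

*Proof.* We omit the subscript $r$ from $\gamma,\delta,\tau,w$.

**Step 1: the frame.** Let $\mathcal O$ be the set of $g$ for which some $E<\lambda_1$ satisfies

$$U:=r^{-2}(H-E)^{-1}\mathbf 1,\qquad\operatorname{tr}\bar U=3 .$$

The trace has positive derivative in $E$. Hence $E$ is unique, $\mathcal O$ is open, and $E,U$ are smooth on $\mathcal O$. The normalization forces $E\ge\lambda_1-r^{-2}$. At $g=0$ we have $U=\mathbf 1$.

We will choose constants $1\le\kappa_1<\kappa_2<\kappa_3<\kappa$ in this order. Put $\mu=\ell^{\kappa_1}\gamma$, so that $\sigma\ell\le\mu\le\ell^{-3}$. Take for the $Y_j$ the values of the four fields

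$$\frac{U-\mathbf 1}{\mu},\qquad\frac{\mathcal DGJ}{\mu},\qquad\frac{\nabla U+\sigma\nabla G\nabla^*\hat g}{\ell^{\kappa_2}\sigma\gamma},\qquad\frac{U-\mathbf 1-u}{\ell^{\kappa_3}\delta}.\tag{9}$$

They vanish at $g=0$. They are equivariant under translations and conjugation, so $M$ is invariant.

Each mean in condition 3 of Lemma 3 is therefore a multiple of $I$ that does not depend on the position. The first and fourth fields have average trace zero, the second is skew, and the third is a gradient. All these means vanish.

**Step 2: estimates on $\mathcal G$.** By (3), $\nabla^*J=r^{-2}(U^\top-U)$. Also $W=I+O(\mu)$. Apply (2), and Lemma 2 entrywise, to the operator $\mathcal L\varphi=U^\top(H-E)(U\varphi)$. This gives

$$\mathcal L=\mathcal D^*(I+K)\mathcal D,\qquad\|K\|_{p\to p}\lesssim\mu\quad(1\le p\le\infty).\tag{10}$$

In particular, $H-E\succeq r^{-2}/2$. This uniform bound passes to limits, so $\mathcal G$ is closed.

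If $\mathcal L\varphi=F$, then

$$\varphi=GF-G\mathcal D^*K\mathcal D\varphi,\qquad\|\mathcal D\varphi\|_p\le2\|\mathcal DGF\|_p .\tag{11}$$

The inequality follows by applying $\mathcal D$ to the identity and using $\ell\mu=o(1)$. We also use $\varphi=G\mathcal D^*\mathcal D\varphi$, which gives $\|\varphi\|_\infty\lesssim[\![\mathcal D\varphi]\!]$.

Since $\Gamma=\nabla U+(A-I)U_y$, the third field in (9) yields

$$\Gamma=\sigma\hat h+\tilde O(\sigma\gamma),\qquad J=2\sigma\hat h+\tilde O(\sigma\gamma),\qquad\|\Gamma\|_\infty+\|\nabla U\|_\infty\lesssim\sigma\ell^2 .\tag{12}$$

The last bound does not depend on the $\kappa_i$, because $\ell^{\kappa_2}\gamma\le1$.

**Step 3: derivatives of the first two fields.** Differentiate $(H-E)U=r^{-2}\mathbf 1$ and use (4). With $\dot U=U\varphi$ and $\alpha=r^2\dot E$,

$$\varphi=\alpha\varphi^{(0)}-\varphi^{(1)}-\varphi^{(2)},$$

$$\mathcal L\varphi^{(0)}=r^{-2}U^\top U,\qquad\mathcal L\varphi^{(1)}=\nabla^*a,\qquad\mathcal L\varphi^{(2)}=f .$$

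We have $\dot A_e=\sigma\hat\zeta_e+O(\sigma^2\ell|\zeta_e|)$. Hence $\|a\|_2\lesssim\sigma$ and $\|f\|_2\lesssim\sigma^2\ell^2$. Lemma 1, (11) and Young's inequality give

$$\|\mathcal D\varphi^{(1)}\|_2\lesssim\sigma,\qquad\|\mathcal D\varphi^{(2)}\|_4=\tilde O(\sigma^2r^{\nu/4}),\qquad\|\mathcal D\varphi^{(2)}\|_\infty=\tilde O(\sigma^2w).\tag{13}$$

By Hölder's inequality, $[\![a]\!]+[\![\mathcal D\varphi^{(1)}]\!]=\tilde O(s_r)$ and $[\![\mathcal D\varphi^{(2)}]\!]=\tilde O(\tau)$.

Next, $\mathcal L(\varphi^{(0)}-\mathbf 1)=r^{-2}U^\top(U-\mathbf 1)$. Thus $\varphi^{(0)}=\mathbf 1+O(\mu)$ and $\nabla\varphi^{(0)}=O(\mu/r)$. Since $\dot U$ has average trace zero, $\alpha=\tilde O(\gamma)$.

Together with (5), these bounds show that $\dot U$ and $\mathcal DG\dot J$ are $\tilde O(\gamma)$. The exponent of $\ell$ is independent of the $\kappa_i$. A large $\kappa_1$ gives condition 2 for the first two fields.

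**Step 4: the third field.** Let $\xi=G\nabla^*\zeta$, so that $\|\mathcal D\xi\|_2\le1$. Since $\|a-\sigma\hat\zeta\|_2\lesssim\sigma\mu$, (11) gives

$$\|\nabla\varphi^{(1)}-\sigma\nabla\hat\xi\|_2\lesssim\sigma\mu .$$

Now use $\nabla\dot U=(\nabla U)\varphi_y+U_x\nabla\varphi$, together with (12), (13) and $\gamma/r\lesssim\sigma$. We obtain $\nabla\dot U+\sigma\nabla\hat\xi=\tilde O(\sigma\gamma)$, with an exponent depending only on $\kappa_1$. This fixes $\kappa_2$.

**Step 5: the fourth field.** Since $\gamma^2\lesssim\delta$, Step 3 and (11) give

$$\dot U=\alpha\mathbf 1-Gf+\tilde O(\delta).$$

We have $\dot h=\zeta-\nabla\xi$. By (4) and (12),

$$f_y=\sigma^2\dot V_y+\sigma\sum_{e\to y}\operatorname{sym}\big(\nabla\hat\xi_e^\top J_e\big)+f'_y,\qquad\|f'\|_2=\tilde O(\sigma^2\gamma).$$

The last term contributes $\tilde O(\tau\gamma)$ to $Gf$.

To evaluate $G$ of the middle term at a node $z$, apply Lemma 2 entrywise with $\eta=G(z-\cdot)$. Replacing $\eta_y$ by $\eta_x$ costs $O(\sigma\|J\|_\infty\|\nabla G\|_2\|\nabla\xi\|_2)$. In total, this term contributes $O(\sigma\|\mathcal DG\|_2\|\mathcal D\xi\|_2)=\tilde O(s_r)$.

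It follows that $\dot U-\dot u$ is a scalar multiple of $\mathbf 1$, up to $\tilde O(\delta)$. Its average trace is zero, so the scalar is $\tilde O(\delta)$ too. The exponent depends only on $\kappa_1$ and $\kappa_2$. This fixes $\kappa_3$.

**Step 6: conclusion.** By Lemma 3, w.o.p. $tg\in\mathcal G$ for all $t\in[0,1]$. On $\mathcal G$, (11) gives $\|r^{-2}\mathcal L^{-1}-P\|_{\infty\to\infty}\lesssim\mu$. Since $Z=r^{-2}U\mathcal L^{-1}U^\top$ and $T\mathbf 1=U-\mathbf 1$, (7) follows for large $\kappa$.

For (8), we have $\lambda(\mathcal B)>E$. Testing (10) on a bump function in $\mathcal B$ gives $\lambda(\mathcal B)\le E+O(r^{-2})$. Finally, by (12),

$$3n(E+r^{-2})=\langle\mathbf 1,HU\rangle=\sum_e\operatorname{tr}\big((A_e-I)^\top\Gamma_e\big)=2\sigma^2\langle g,h\rangle+\tilde O(n\sigma^2\gamma).\qquad∎$$

## 5. Accuracy of the spectral estimate

### 5.1 Upper bound

**Lemma 5.** *Assume the conclusions of Proposition 4 at an admissible scale $r$, and put $\mu_r=\ell^\kappa\gamma_r$. Then $z_i:=r^{-2}/(\lambda_i-E)=1+O(\mu_r)$ for $i\le3$. Every $X=\Psi B$ satisfies*

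$$\|(H-\lambda_1)X\|_\infty\lesssim r^{-2}\|X\|_\infty .$$

*If $r=N$, then moreover*

$$\|X-\bar X\|_\infty\lesssim\mu_N\|X\|_\infty,\qquad\|(H-\lambda_1)X\|_\infty\lesssim\mu_NN^{-2}\|X\|_\infty .$$

*Proof.* As $T$ is symmetric, (7) bounds its spectral norm. The top three eigenvalues of $P$ on vector fields equal $1$, so Weyl's inequality gives the first claim.

On the span of $\Psi$, the Cayley–Hamilton theorem expresses $Z^{-1}$ as a quadratic polynomial in $Z$ with bounded coefficients. Since $\|Z\|_{\infty\to\infty}\le2$ and $H-\lambda_1=r^{-2}(Z^{-1}-z_1^{-1})$, the second claim follows.

Let $r=N$. A column $\psi$ of $\Psi$ satisfies $z_i\psi=P\psi+T\psi$. Subtracting averages and using Lemma 1(3) gives $\|\psi-\bar\psi\|_\infty\lesssim\mu_N\|\psi\|_\infty$. As $|\bar\psi|\le1$, this is $O(\mu_N)$. The remaining claims follow from $|B|\le\|X\|_\infty$ and $\lambda_3-\lambda_1\lesssim\mu_NN^{-2}$. ∎

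**Theorem 6.** *In the model of Section 3, for every $D$, w.o.p.*

$$1-\cos^2\le\ell^C(s^2+q),\qquad\mathrm{err}_\infty(R^B)\le\ell^C(s+q)$$

*for both standard choices of $B$.*

*Proof.* If $N$ is not an admissible scale, the bounds are trivial for large $C$. Otherwise take $r=N$ and write $\mu=\mu_N$.

Lemma 5 gives $\Psi=\bar\Psi+O(\mu)$. Orthonormality then gives $\bar\Psi^\top\bar\Psi=I+O(\mu^2)$, which proves the first bound.

For some orthogonal $Q$, we can write $X:=\Psi Q^\top=\mathbf 1+\xi+O(\mu^2)$, where $\bar\xi=0$ and $\xi=O(\mu)$. The field $ZX$ equals $X$ times a constant matrix $I+O(\mu)$. By (7),

$$\xi-P\xi=u+\text{constant}+\tilde O(\delta_N).$$

Since $u$ is symmetric, Lemma 1(3) gives $\operatorname{skew}\xi=\tilde O(\delta_N)$.

The rotation nearest to $I+F$ is $I+\operatorname{skew}F+O(|F|^2)$. Apply this to $X_x$, and to $\Psi_x\Psi_0^{-1}=I+\xi_x-\xi_0+O(\mu^2)$. Since $\delta_N=s+q$, the second bound follows. ∎

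### 5.2 Lower bound

Accurate rounding would produce a nonzero field $\Psi B$ that is nearly symmetric at every node. We rule this out using two scales. At the smaller scale, near symmetry forces the field to commute with the increments of $u$, so it must be nearly scalar. At the larger scale, those increments prevent it from being nearly scalar.

For a scale $r$, let $y_j=j\lceil5r\ell^2\rceil e_1$ for $1\le j\le2\lceil\ell^2\rceil$, where $e_1$ is the first basis vector. Put

$$\Delta_jF(x)=F(x+y_{2j})-F(x+y_{2j-1}),\qquad 1\le j\le\lceil\ell^2\rceil .$$

**Lemma 7.** *Let $D\le3$ and $r\ell^5\le N$. Then w.o.p., for every node $x$ and every symmetric matrix $S$,*

$$\max_j\big|[\Delta_ju(x),S]\big|\ge c\,\tau_r|S^\circ| .$$

*In particular, $\max_j|(\Delta_ju(x))^\circ|\gtrsim\tau_r$.*

*Proof.* Let $\Pi=I-\nabla G\nabla^*$, so $0\preceq\Pi\preceq I$. Since $k\ge2$, every edge $e$ lies on a closed walk with steps $v_i,v_j,-v_i,-v_j$ and four distinct edges. The operator $\Pi$ fixes the signed indicator of this walk. By Cauchy–Schwarz,

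$$(\Pi^2)_{ee}\ge1/4.\tag{14}$$

This is the step that fails for the cycle.

We have $\hat h^\top\hat h=|h|^2I-hh^\top$. In any orthonormal basis, the $(1,2)$ entry of $u_z$ is therefore $\sigma^2\sum_eG_eh^1_eh^2_e$, where $G_e=G(z-y)\ge0$. The fields $h^1,h^2$ are independent centered Gaussians with covariance $\Pi^2$. The entry has mean zero and variance

$$\sigma^4\sum_{e,e'}G_eG_{e'}\big((\Pi^2)_{ee'}\big)^2\gtrsim\sigma^4\|G\|_2^2\gtrsim\tau_r^2 .$$

Truncate both occurrences of $G$ in (6) at distance $r\ell^2$. By Lemma 1(4), this changes $u$ by $O(\sigma^2e^{-c\ell^2})$, both on $\mathcal C$ and in mean square. The centering in (6) cancels in differences, so the truncated $\Delta_ju(x)$ are independent over $j$.

Their $(1,2)$ entries are quadratic Gaussian polynomials of variance $\gtrsim\tau_r^2$. By hypercontractivity and the Paley–Zygmund inequality, each exceeds $c\tau_r$ in absolute value with probability at least $c$.

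Fix a traceless symmetric $S$ with $|S|=1$. In a suitable eigenbasis, $|S_{11}-S_{22}|\ge c$. The claim then holds for this pair $(x,S)$ w.o.p. On $\mathcal C$ we have $|u|\le\sigma^2N^3$. A union bound over $x$ and an $N^{-4}$-net of such matrices $S$ completes the proof. ∎

**Theorem 8.** *In the model of Section 3, let $D\le3$. There is a constant $C$ such that, if $q\ge\ell^Cs$, then w.o.p.*

$$\mathrm{err}_\infty(R^B)\ge\ell^{-C}q\qquad\text{for all nonzero }B\in\mathbb R^{3\times3}.$$

*If also $\sigma\le\ell^{-C}\sigma_c$, the same bound holds for $\mathrm{err}_1(R^B)$.*

*Proof.* **Scales.** Put $\tau=\min(\tau_N,\frac12\ell^{-\kappa-3})$, and define $r_0\le N$ by $\tau_{r_0}=\tau$. Then $q=\tilde O(\tau^2)$. Let $\theta=\ell^{-C_1}$, where $C_1\ge5$ is chosen below. For large $C$, the hypothesis gives

$$s\le\tau^2\theta^{13}.\tag{15}$$

We use the scales $r_0$, $r_1=\theta^7r_0$, $r_2=\theta r_0$, $\sqrt{r_0r_1}$ and $\sqrt{r_0r_2}$. By (15), they are all at least $1$, are admissible, and satisfy $\gamma_r\le2\tau_r$. Also $\sigma\ge1/N$, so errors of size $e^{-c\ell^2}$ are negligible.

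Assume the conclusions of Proposition 4 at these five scales and of Lemma 7 at $r_1,r_2$. The exponents hidden by $\tilde O$ below do not depend on $C_1$.

**A local identity.** Let $X=\Psi B$ with $\|X\|_\infty=1$, and put $X'=(H-\lambda_1)X$. Lemma 5 at scale $r_0$ gives

$$X-\bar X=\tilde O(\tau),\qquad X'=\tilde O(\tau r_0^{-2}),\qquad X'-\bar X'=\tilde O(\tau^2r_0^{-2}).\tag{16}$$

When $r_0<N$, this uses only the general bound of that lemma and $1=\tilde O(\tau)$.

At a scale $r=\varepsilon r_0$, apply $Z$ to $(H-E)X=(\lambda_1-E)X+X'$. This gives $z_1X=ZX+z_1r^2ZX'$. By (7) and (16),

$$z_1X=PX+TX+\text{constant}+\tilde O(\tau^2\varepsilon^2).\tag{17}$$

Now let $r=\varepsilon r_0$ be $r_1$ or $r_2$. First use (17) at the intermediate scale $r'=\sqrt{rr_0}$. There $\|\nabla P\|_1\lesssim1/r'$ and $\|T\|_{\infty\to\infty}=\tilde O(\tau\varepsilon^{1/4})$. With (16), we obtain

$$|X_y-X_x|=\tilde O(\tau\varepsilon^{1/4})\qquad\text{for }|y-x|\le r\ell^5 .\tag{18}$$

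Return to scale $r$, and let $y=x+y_j$. Write $(TX)_y=(T\mathbf 1)_yX_x+\big(T(X-X_x)\big)_y$. By (7), (18) and Lemma 1(4),

$$(TX)_y=u_yX_x+\tilde O\big(\delta_r+\tau_r\tau\varepsilon^{1/4}\big).$$

Since $\tau_r=\tau\varepsilon^{\nu/2}$ with $1\le\nu\le3$, (15) shows that $\delta_r$ and $\tau^2\varepsilon^2$ are both $O(\tau_r\tau\varepsilon^{1/4})$. Taking differences in (17) removes the constant and yields

$$\Delta_ju(x)\,X_x=\Delta_j\big((z_1-P)X\big)(x)+\tilde O(\tau_r\tau\varepsilon^{1/4}).\tag{19}$$

The operator on the right is a scalar convolution. It therefore commutes with taking skew parts and traceless parts.

**Two applications of (19).** Define the positive convolution operator

$$\mathcal A_rF(x)=F(x)+\sum_j(F+PF)(x+y_j),$$

whose total mass is $O(\ell^2)$. By (7), $\|u\|_\infty\lesssim1$.

Take skew parts of (19) at scale $r_1$. The left side becomes

$$\tfrac12[\Delta_ju(x),\operatorname{sym}X_x]+O(|\operatorname{skew}X_x|).$$

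Lemma 7 gives, at every node,

$$|X^\circ|\lesssim\tau_{r_1}^{-1}\mathcal A_{r_1}|\operatorname{skew}X|+\tilde O(\tau\theta^{7/4}).\tag{20}$$

Take traceless parts of (19) at scale $r_2$. The left side becomes

$$\tfrac13(\operatorname{tr}X_x)(\Delta_ju(x))^\circ+O(|X_x^\circ|).$$

Lemma 7 now gives

$$|X|\lesssim\tau_{r_2}^{-1}\mathcal A_{r_2}|X^\circ|+\tilde O(\theta^{1/4}).\tag{21}$$

Substitute (20) into (21). As $\tau_{r_2}\ge\tau\theta^{3/2}$, the total error is $\tilde O(\theta^{1/4})$. Choose $C_1$ to make it at most $1/4$. Then, for a constant $C_2$ and a probability kernel $\mathcal A$,

$$|X_x|\le\ell^{C_2}\tau^{-2}\big(\mathcal A*|\operatorname{skew}X|\big)(x)+\tfrac14\qquad\text{for all }x.\tag{22}$$

At a node where $|X_x|=1$, this gives $\|\operatorname{skew}X\|_\infty\gtrsim\ell^{-C_2}\tau^2$.

If $\sigma\le\ell^{-C}\sigma_c$, then $r_0=N$, and Lemma 5 gives $|X_x|\ge1/2$ everywhere. Averaging (22) then gives the same lower bound for the mean of $|\operatorname{skew}X|$.

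**Rounding.** Fix $B\ne0$ and $Q\in\mathrm{SO}(3)$. Rescale $B$ by a positive number so that $X=\Psi BQ^\top$ has $\|X\|_\infty=1$. First-order optimality of the nearest rotation says that $\Psi_xB(R_x^B)^\top$ is symmetric. Therefore

$$|\operatorname{skew}X_x|\le|R^B_x-Q| .$$

Both assertions follow. ∎

The argument needs noncommutativity. For planar rotations, the analogue of $V$ is scalar and Lemma 7 is false.

## 6. Localization above the threshold

For $\sigma\gg\sigma_c$, we show that distant boxes rarely have nearly equal lowest eigenvalues. A low eigenvector then cannot spread over many boxes.

**Lemma 9.** *Let $D\le3$ and fix $K_1,K_2\ge1$. Put $\rho=\lceil K_1\sigma^{-4/\nu}\rceil$, and let $\mathcal B$ be a box of side $4\rho+1$ in a lattice with $N\ge5\rho$. As $\sigma\to0$,*

$$\sup_{\lambda\in\mathbb R}\ \mathbb P\big(|\lambda(\mathcal B)-\lambda|\le K_2\rho^{-2}\big)\lesssim\big(K_2K_1^{-\nu/2}\big)^{1/2}+o(1).$$

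*Proof.* The law of $\lambda(\mathcal B)$ does not depend on $N$, so take $N=5\rho$. The scale $r=\sigma^{-9/8}\le\rho$ has $\gamma_r\lesssim\sigma^{5/16}$, and is admissible even at noise level $2\sigma$.

Let $F(t)$ be the value of $\lambda(\mathcal B)$ for the noise $tg$. By (8), with probability $1-o(1)$,

$$F(t)=t^2F_0+O(\sigma^{9/4})\quad(0\le t\le2),\qquad F_0=\frac{2\sigma^2}{3n}\langle g,\Pi g\rangle .$$

By (14) and Chebyshev's inequality, $F_0\ge c\sigma^2$ with probability $1-o(1)$.

On $\mathcal C$, each Rayleigh quotient has second derivative $O(\sigma^2\ell^2)$ in $t$. Hence $F(t)-C\sigma^2\ell^2t^2$ is concave. Comparing its derivative with the forward difference of step $\sigma^{1/8}$ gives

$$F'(t)\ge2F_0-O(\ell^2\sigma^{17/8})\ge c\sigma^2\qquad\text{for almost all }t\in[1,3/2].$$

Consequently, the proportion of $t\in[1,1+n^{-1/2}]$ with $|F(t)-\lambda|\le K_2\rho^{-2}$ is at most

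$$CK_2\rho^{-2}\sqrt n/\sigma^2\lesssim K_2K_1^{-\nu/2}.$$

By Fubini's theorem, for some deterministic $t$ in this interval the event has probability $O(K_2K_1^{-\nu/2})+o(1)$.

Let $\phi_t$ be the density of $tg$. Then

$$\int\frac{\phi_1^2}{\phi_t}=\Big(\frac{t^4}{2t^2-1}\Big)^{3kn/2}\le C .$$

Cauchy–Schwarz transfers the bound from $tg$ to $g$, at the cost of a square root. ∎

**Theorem 10.** *In the model of Section 3, let $D\le3$. If $\sigma\to0$ and $\sigma/\sigma_c\to\infty$, then*

$$\frac1n\sum_x|\Psi_x|\longrightarrow0\quad\text{in probability}.$$

*In particular, $\cos^2\to0$ in probability.*

*Proof.* Fix $K_1,K_2$ and take $\rho$ from Lemma 9. The hypothesis gives $N/\rho\to\infty$. Let $\mathcal B_z$ be the box of radius $2\rho$ about $z$. Call $z$ *low* if $\lambda(\mathcal B_z)\le\lambda_3+K_2\rho^{-2}$, and let $\beta$ be the fraction of low nodes.

By the min-max principle, there cannot be three disjoint, pairwise nonadjacent boxes with $\lambda(\mathcal B_z)<\lambda_3$. Thus all but $O(\rho^D)$ low nodes have $\lambda(\mathcal B_z)$ in a single interval of length $K_2\rho^{-2}$. Disjoint boxes are independent. Counting pairs and applying Lemma 9,

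$$\mathbb E\beta^2\lesssim\big(K_2K_1^{-\nu/2}\big)^{1/2}+o(1).\tag{23}$$

Let $\psi$ be a unit eigenvector with eigenvalue $\lambda\le\lambda_3$. Let $m_z$ and $m'_z$ be the sums of $|\psi|^2$ over the boxes of radii $\rho$ and $3\rho$ about $z$. Choose a cutoff $\omega$ that is supported in $\mathcal B_z$, equals $1$ on the smaller box, and has $|\nabla\omega|\lesssim1/\rho$. The eigenvalue equation gives

$$\langle\omega\psi,(H-\lambda)\omega\psi\rangle=\sum_e(\nabla\omega_e)^2\,\psi_x^\top A_e\psi_y\lesssim\rho^{-2}m'_z .$$

So $m_z\lesssim m'_z/K_2$ whenever $z$ is not low.

Now $\|\psi\|_1\lesssim\rho^{-D/2}\sum_z\sqrt{m_z}$ and $\sum_zm'_z\lesssim\rho^D$. Applying Cauchy–Schwarz separately to the low nodes and to the others,

$$\|\psi\|_1^2/n\lesssim\beta+1/K_2 .$$

Use (23), and let $N\to\infty$, then $K_1\to\infty$, then $K_2\to\infty$. The columns of $\Psi$ have the form $\sqrt n\,\psi$, which proves the theorem. ∎

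## 7. Comparison with least squares

To make the comparison self-contained, we show that (1) has no quartic error. In Section 4, that error came from the symmetric field $f$ in (4). This field is orthogonal to every variation within $\mathrm{SO}(3)^n$.

**Proposition 11.** *In the model of Section 3, there is a constant $C$ such that, if $s\le\ell^{-C}$, then w.o.p. problem (1) has a unique minimizer $R^\ast$ up to a global rotation, strong duality holds, and $\mathrm{err}_\infty(R^\ast)\le\ell^Cs$.*

*Proof.* Take $r=N$ and $\mu=\ell^{\kappa_1}s$, with $\kappa_1\ge1$ chosen below and $C\ge\kappa_1+3$. Consider stationary points $U\in\mathrm{SO}(3)^n$ of (1) with $U_0=I$ and $\|U-\mathbf 1\|_\infty<1$. Let the $Y_j$ be the values of $\mu^{-1}\operatorname{skew}U$ and $\mu^{-1}\mathcal DGJ$. Let $\mathcal O$ be the set of $g$ with $\max_e|g_e|<2\ell$ for which such a $U$ exists with $M<2$. For these points, $U=\mathbf 1+O(\mu)$.

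Stationarity means that $\Lambda_x=(HU)_xU_x^\top$ is symmetric. By (3), $\nabla^*J=0$. Put $S=H-\mathrm{blockdiag}(\Lambda_x)$, so that $SU=0$. On fields of mean zero, $\|\mathcal D\varphi\|_2\lesssim\|\nabla\varphi\|_2$. Hence (2) and Lemma 2 give

$$\langle U\varphi,S(U\varphi)\rangle\ge\tfrac12\|\nabla\varphi\|_2^2 .\tag{24}$$

This extends to all $\varphi$, since adding a constant changes neither side.

Thus $S\succeq0$ is a dual certificate in the sense of [11]. The cost of any $R$ exceeds that of $U$ by $\langle R,SR\rangle$. By (24), $U$ is the unique anchored minimizer and is nondegenerate. The implicit function theorem shows that $\mathcal O$ is open and $U$ is smooth on it.

Compactness shows that $\mathcal G$ is closed. The $Y_j$ are skew and equivariant under conjugation, so condition 3 of Lemma 3 holds.

Write $\dot U=U\varphi$, where $\varphi$ is skew and vanishes at the anchor. Differentiate $SU=0$ and pair with $U\varphi$. The symmetric fields $f$ and $U^\top\dot\Lambda U$ contribute nothing, so

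$$\langle U\varphi,S(U\varphi)\rangle=-\langle\nabla\varphi,a\rangle .$$

By (24), $\|\nabla\varphi\|_2\lesssim\sigma$. Therefore

$$\|\varphi\|_\infty\le2\|\varphi-\bar\varphi\|_\infty\lesssim\|\mathcal DG\|_2\|\nabla\varphi\|_2=\tilde O(s).$$

By (5), also $\mathcal DG\dot J=\tilde O(s)$. A large $\kappa_1$ gives condition 2, and Lemma 3 shows that $g\in\mathcal G$ w.o.p. ∎

## 8. Conclusion

Among the lattices of dimension at most three considered here, the exactness of the spectral method on cycles is an exception. With two or more edge directions and isotropic Gaussian noise, rounding leaves an error of order $(\sigma/\sigma_c)^4$, up to logarithms, once this term exceeds $s$ and until it saturates at $\sigma_c$. Beyond $\sigma_c$, at vanishing noise, the eigenspace localizes. Least squares remains accurate and certifiable at polynomially larger noise.

Some questions remain open. Above $\sigma_c$, our lower bound for the rounded estimate is an inverse power of $\log N$ and concerns the worst node. We have not proved a constant lower bound there, or one for the mean error. The constants are not explicit, so the results make no numerical prediction for existing benchmarks. Finally, we have analyzed only the first iterate of the primal-dual method of [1], and we do not know whether later iterates recover from a localized start.

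## 9. Appendix

### 9.1 Proof of Lemma 1

Let $p_t$ be the kernel of $e^{-tL}$, so that $G=\int_0^\infty e^{-t/r^2}p_t\,dt$. For $j\le2$ and $1\le p\le\infty$,

$$\|\nabla^jp_t\|_p\lesssim(1+t)^{-j/2}\min(1+\sqrt t,N)^{-D(1-1/p)} .$$

Also $p_t\ge c/n$ for $t\ge N^2$.

These are the standard bounds for the nearest-neighbor walk on the torus. They extend to our graphs because $p_t$ is the nearest-neighbor kernel convolved with a probability kernel, and each $\partial_i$ is a bounded sum of shifted nearest-neighbor differences.

Integrating in $t$ gives the upper bounds in (1) and (2). The projection property follows from $G=(\mathcal D^*\mathcal D)^{-1}$. At least $cnr^{-D}$ Fourier modes have $L$-eigenvalue $O(r^{-2})$, so Parseval's identity gives $\|G\|_2^2\gtrsim r^{4-D}$. For $r=N$, the kernel of $P$ is at least $c/n$, which gives (3).

Part (4) is the Combes–Thomas argument [22]. Let $\omega$ be $c/r$ times the distance to a fixed node. For small $c$,

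$$\langle\psi,e^{\omega}(H-E)e^{-\omega}\psi\rangle=\langle\psi,(H-E)\psi\rangle-2\sum_e(\cosh\nabla\omega_e-1)\,\psi_x^\top A_e\psi_y\ge\frac{\|\psi\|_2^2}{4r^2}.$$

Hence $e^\omega(H-E)^{-1}e^{-\omega}$ has spectral norm at most $4r^2$, which gives the decay. Taking $A_e=I$ and $E=-r^{-2}$ covers $P$. ∎

## References

[1] G. Moreira, M. Marques, J. P. Costeira. Rotation averaging in a split second: a primal-dual method and a closed-form for cycle graphs. *ICCV*, 2021. arXiv:2109.08046.

[2] G. Moreira, M. Marques, J. P. Costeira. Rotation averaging: a primal-dual method and closed-forms in cycle graphs. arXiv:2406.18564.

[3] A. Singer. Angular synchronization by eigenvectors and semidefinite programming. *Appl. Comput. Harmon. Anal.*, 2011.

[4] M. Arie-Nachimson, S. Kovalsky, I. Kemelmacher-Shlizerman, A. Singer, R. Basri. Global motion estimation from point matches. *3DIMPVT*, 2012.

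[5] S. Ling. Near-optimal performance bounds for orthogonal and permutation group synchronization via spectral methods. arXiv:2008.05341.

[6] A. Y. Zhang. Exact minimax optimality of spectral methods in phase synchronization and orthogonal group synchronization. *Ann. Statist.*, 2024.

[7] A. S. Bandeira, A. Singer, D. A. Spielman. A Cheeger inequality for the graph connection Laplacian. arXiv:1204.3873.

[8] K. Doherty, D. M. Rosen, J. J. Leonard. Performance guarantees for spectral initialization in rotation averaging and pose-graph SLAM. *ICRA*, 2022.

[9] E. Abbe, L. Massoulié, A. Montanari, A. Sly, N. Srivastava. Group synchronization on grids. arXiv:1706.08561.

[10] N. Boumal, A. Singer, P.-A. Absil, V. D. Blondel. Cramér–Rao bounds for synchronization of rotations. arXiv:1211.1621.

[11] A. Eriksson, C. Olsson, F. Kahl, T.-J. Chin. Rotation averaging and strong duality. *CVPR*, 2018.

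[12] A. D. McRae, N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. arXiv:2307.02941.

[13] A. Javanmard, A. Montanari, F. Ricci-Tersenghi. Phase transitions in semidefinite relaxations. *PNAS*, 2016.

[14] F. Klopp, S. Nakamura, F. Nakano, Y. Nomura. Anderson localization for 2D discrete Schrödinger operators with random magnetic fields. *Ann. Henri Poincaré*, 2003.

[15] B. I. Halperin, M. Lax. Impurity-band tails in the high-density limit. I. *Phys. Rev.*, 1966.

[16] A. Elgart. Lifshitz tails and localization in the three-dimensional Anderson model. *Duke Math. J.*, 2009.

[17] M. Filoche, S. Mayboroda. Universal mechanism for Anderson and weak localization. *PNAS*, 2012.

[18] A. Gloria, F. Otto. An optimal variance estimate in stochastic homogenization of discrete elliptic equations. *Ann. Probab.*, 2011.

[19] P. Linares, F. Otto, M. Tempelmayr, P. Tsatsoulis. A diagram-free approach to the stochastic estimates in regularity structures. *Invent. Math.*, 2024.

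[20] H. Osada. Diffusion processes with generators of generalized divergence form. *J. Math. Kyoto Univ.*, 1987.

[21] S. Chatterjee. A general method for lower bounds on fluctuations of random variables. *Ann. Probab.*, 2019.

[22] J.-M. Combes, L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 1973.
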